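# How Many Controller Types Does Cluster Synthesis Need on a Given Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close to homogeneous the edge controllers of a diffusively-coupled network can be when both the graph and the cluster values are prescribed. Agents and controllers are SISO and maximally equilibrium independent passive, with the agents output-strictly so. The designer chooses the controllers, the edge orientations and one constant input common to all agents. Two controllers have the same type if their steady-state relations coincide. For fixed $\lambda$, the worst-case number of types needed on a $\lambda$-edge-connected graph with $n$ agents is of order $n^{1/\lceil\lambda/2\rceil}$, up to a factor $\log n/\log\log n$ when $\lambda\ge3$ is odd. For $r$ clusters and arbitrarily many agents, it is of order $r^{4/\lambda}$ for every fixed $\lambda\ge2$. For even $\lambda$, we also determine the dependence on $n$ and $\lambda$ jointly, up to absolute constants. All lower bounds hold already for identical first-order linear agents.

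## I. Introduction

Clustering asks a group of agents to split into subgroups, each of which agrees on its own value. For diffusively-coupled networks, passivity reduces this dynamical question to a static one, since the limit of the network is determined by the steady-state relations of its components [1].

Sharf and Zelazo [2] call two systems weakly equivalent if these relations coincide, and they use the resulting symmetries to predict clusters. They also pose the cluster synthesis problem, in which a graph and homogeneous controllers must place the clusters at prescribed values. They point out that the earlier synthesis procedure of [3], [4], which works on any connected graph, need not produce weakly equivalent controllers. That procedure gives each edge its own constant offset. Confining the offsets to a spanning tree still leaves up to $n$ different controllers for $n$ agents.

Later work treats the graph as the design variable. The papers [5], [6] construct graphs on which a single controller yields prescribed cluster sizes, without prescribing the values, and [7] obtains prescribed clusters by modifying the network. The number of controller types is minimized in [8] for a different task, the synchronization of heterogeneous agents by phase alignment.

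Here the graph and the values are both given, and we ask how far the procedure of [3], [4] can be pushed toward the homogeneity sought in [2]. We are not aware of an earlier sublinear upper bound, or of a growing lower bound, for the number of weak equivalence classes of controllers, which we call types. Under the passivity assumption of Section II, and allowing a common constant input as in [2], we prove the following.

- For fixed edge connectivity $\lambda$, the worst-case number of types for $n$ agents is of order $n^{1/\lceil\lambda/2\rceil}$. For odd $\lambda\ge3$, our upper bound has an additional factor $\log n/\log\log n$. The lower bound holds for copies of any agent with more than one steady-state output.
- For fixed $\lambda\ge 2$, the worst-case number of types for $r$ clusters and arbitrarily many agents is of order $r^{4/\lambda}$. Thus the exponent of $r$ improves with every unit of connectivity, while the exponent of $n$ improves only with every second unit.
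- For even $\lambda$, we obtain matching bounds uniformly in $n$ and $\lambda$. They show that a bounded number of types suffices in the worst case exactly when $\lambda$ is at least a fixed positive power of $n$.

Section II collects the results we quote. Section III proves the bounds, and Section IV solves two small instances exactly.

*Notations.* Graphs $\mathcal G=(\mathbb V,\mathbb E)$ are finite, simple and connected, with at least two vertices. A graph is $\lambda$-edge-connected if every cut has at least $\lambda$ edges. Given an orientation, the column of the incidence matrix $\mathcal E$ belonging to $e=(i,j)$ has $+1$ in row $i$, $-1$ in row $j$, and zeros elsewhere. A *circulation* is a vector $c$ with $\mathcal Ec=0$. Vectors on the edges of a subgraph are extended by zero. Every zero-sum vector on $\mathbb V$ equals $\mathcal Ex$ for some $x$ supported on any given spanning tree, and $x$ is integral if the vector is. Subscripts on $O,\Omega,\Theta$ indicate what the constants may depend on.

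## II. Background: Passivity and Flows in Networks

### A. Passive Systems and Diffusive Coupling

The *steady-state relation* of a SISO system is the set of its constant input-output pairs at equilibria. A subset of $\mathbb R^2$ is *monotone* if $(a-a')(b-b')\ge0$ for any two of its points $(a,b)$ and $(a',b')$.

**Definition 1** ([1], [2]). A system is *(output-strictly) maximally equilibrium independent passive* (MEIP) if it is (output-strictly) passive with respect to each steady state, and its steady-state relation is maximal among monotone sets. Two systems are *weakly equivalent* if they have the same steady-state relation.

Each vertex $i$ carries an agent $\Sigma_i$ with output $y_i$ and relation $k_i$. Each edge $e$ carries a controller $\Pi_e$ with output $\mu_e$ and relation $\gamma_e$. The controllers receive $\zeta=\mathcal E^Ty$. The agents receive $w\mathbf 1-\mathcal E\mu$, where $w\in\mathbb R$ is a common constant input.

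**Assumption 1.** Every agent is output-strictly MEIP, and every controller is MEIP.

This assumption is in force throughout. Write $k^{-1}(y)=\prod_i k_i^{-1}(y_i)$ for the set of steady-state inputs producing $y$. Then $y$ is a steady-state output of the network exactly when some $\mu$ satisfies

$$w\mathbf 1-\mathcal E\mu\in k^{-1}(y),\qquad (\zeta_e,\mu_e)\in\gamma_e\ \text{ for all }e,\qquad \zeta=\mathcal E^Ty. \tag{1}$$

**Theorem 1** ([1]; see also [4, Thm. 1]). *Under Assumption 1, if (1) holds, then the closed-loop output converges to $y$.*

All our results are statements about (1). Theorem 1 is used only to interpret them dynamically. By the *linear agent* we mean $\dot x=-x+u$, $y=x$, for which $k^{-1}(y)=\{y\}$.

### B. Spanning Trees and Modular Flows

**Theorem 2.**

1. (Tutte, Nash-Williams; see [9].) *Every $2d$-edge-connected multigraph has $d$ edge-disjoint spanning trees.*
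2. (Matroid union; see [9].) *In a graph on $n$ vertices, the unions of $d$ forests are the independent sets of a matroid with rank function*
$$\operatorname{rk}(X)=\min_{Y\subseteq X}\big(|X\setminus Y|+d(n-p(Y))\big),$$
*where $p(Y)$ is the number of components of $(\mathbb V,Y)$.*
3. (Edmonds; see [9].) *If every subset $X$ of a matroid has rank at least $|X|/\lambda$, then the ground set can be partitioned into $\lambda$ independent sets.*
4. (Lovász, Thomassen, Wu and Zhang [10].) *Let $q\ge3$ be odd. In a $(3q-3)$-edge-connected graph, every zero-sum integer vector on $\mathbb V$ is congruent modulo $q$ to $\mathcal Ex$ for some $x\in\{\pm1\}^{\mathbb E}$.*

See [11] for recent progress related to part 4, which we do not need here.

## III. Controller Types and Edge Connectivity

We first translate synthesis into a question about flows. We then prove the lower bounds, give two constructions, and combine them in Theorems 6 and 7.

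### A. The Type Number of a Target

**Definition 2.** A *target* is a vector $y$ with $k^{-1}(y)\ne\emptyset$. Its *clusters* are its level sets. The *type number* $\tau=\tau(\mathcal G,\Sigma,y)$ is the least number of weak equivalence classes among the controllers, over all orientations, inputs $w$ and controllers for which (1) has a solution.

The controllers may depend on the target. The case $\tau=1$ is that of weakly homogeneous controllers in [2]. We begin by checking, with Minty's parametrization [12], that monotonicity is the only constraint on a single type.

**Proposition 1.** *Every finite monotone subset of $\mathbb R^2$ lies in the steady-state relation of a MEIP controller*
$$\dot\eta=\zeta-\alpha(\eta),\qquad \mu=\beta(\eta),$$
*where $\alpha$ and $\beta$ are piecewise linear, nondecreasing and $1$-Lipschitz.*

*Proof.* We may assume that the set is nonempty. Distinct points $(\zeta,\mu)$ of the set have distinct sums $s=\zeta+\mu$, and both coordinates are nondecreasing in $s$. Put $\alpha(s)=\zeta$ and $\beta(s)=\mu$ at these sums, interpolate linearly, and extend both functions with slope $1/2$. Then $\alpha(s)+\beta(s)=s$ for all $s$.

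The steady-state relation is the monotone curve $\{(\alpha(s),\beta(s))\}$. It is maximal, because any point off the curve has the same sum as some point on it, and these two points violate monotonicity. For the steady state $\eta=s$, the function $W(\eta)=\int_s^\eta(\beta(z)-\beta(s))\,dz$ is nonnegative and satisfies
$$\dot W=(\mu-\beta(s))(\zeta-\alpha(s))-(\beta(\eta)-\beta(s))(\alpha(\eta)-\alpha(s)).$$
The last product is nonnegative, which proves passivity. ∎

The curve may contain vertical segments. These represent integral action, which MEIP permits, and our upper bounds use them when edges of one type have equal $\zeta_e$. If all the $\zeta_e$ are distinct, static piecewise linear controllers can be used instead.

Fix a target and an orientation, and let $\zeta=\mathcal E^Ty$. A vector $c$ *sorts* an edge coloring if $c_e<c_f$ whenever $e$ and $f$ have the same color and $\zeta_e<\zeta_f$.

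**Proposition 2.** *Let $\mathcal H$ be a connected spanning subgraph of $\mathcal G$. If a circulation on $\mathcal H$ sorts a coloring of the edges of $\mathcal H$ with $t$ colors, then $\tau\le t+1$.*

*Proof.* Take $v\in k^{-1}(y)$, and let $w$ be the mean of its entries. Set $\mu^0_e=\zeta_e$ outside $\mathcal H$. Since $\mathcal H$ is connected, we can choose $\mu^0$ on $\mathcal H$ so that $\mathcal E\mu^0=w\mathbf 1-v$.

If $c$ is the given circulation, then $\mu=\mu^0+Kc$ satisfies the same equation for every $K$. For large $K$, the points $(\zeta_e,\mu_e)$ of each color form a monotone set, so Proposition 1 gives one controller per color. The edges outside $\mathcal H$ use the controller $\mu_e=\zeta_e$. ∎

For example, a spanning tree whose edges all have different colors gives $\tau\le n$.

### B. Lower Bounds

Reversing an edge changes $(\zeta_e,\mu_e)$ to $(-\zeta_e,-\mu_e)$. This leaves $\mathcal E\mu$ unchanged and maps monotone sets to monotone sets. We may therefore describe an optimal design in any reference orientation. Color each edge by its type and by whether it is reversed. This uses at most $2\tau$ colors, and

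$$(\zeta_e-\zeta_f)(\mu_e-\mu_f)\ge0\quad\text{whenever $e$ and $f$ have the same color.} \tag{2}$$

The next argument is in the spirit of the Erdős–Szekeres lemma and of the multiset count used for vertex-distinguishing colorings [13].

**Proposition 3.** *In an optimal design, let $B_0,\dots,B_{N-1}$ be sets of $d$ edges each. Suppose that $\zeta$ is constant on each $B_s$, with a value strictly increasing in $s$, and that $m_s=\sum_{e\in B_s}\mu_e$ is strictly decreasing in $s$. Then*
$$\binom{2\tau+d-1}{d}\ge N. \tag{3}$$

*Proof.* The left side counts the multisets of $d$ colors. If $B_s$ and $B_{s'}$, with $s<s'$, had the same multiset, we could pair their edges by color. Then (2) would give $m_s\le m_{s'}$, a contradiction. ∎

**Example 1.** Place linear agents on any $d$-regular graph with $n$ vertices. Take an independent set $i_0,\dots,i_{N-1}$ with $N\ge n/(d+1)$. Set $y_{i_s}=s$, and set all other targets to zero. Let $B_s$ consist of the edges $(i_s,j)$. Then $\zeta=s$ on $B_s$, and (1) gives $m_s=w-s$. The left side of (3) is at most $(2\tau)^d$, so *every* $d$-regular graph has a target with $\tau\ge\frac12(n/(d+1))^{1/d}$.

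A ring doubles this exponent for a given even connectivity, because each cut across the ring meets two of the sets $B_s$.

**Theorem 3.** *Fix an output-strictly MEIP agent with more than one steady-state output. Let $d\ge1$ and $N=\lfloor n/(2d+1)\rfloor\ge3$. There are a $2d$-edge-connected graph on $n$ copies of this agent and a target for which (3) holds.*

*Proof.* Split the vertices into cliques $V_0,\dots,V_{N-1}$ of size at least $2d+1$, and put $V_N=V_0$. Let $B_s$ be a matching of $d$ edges $(i,j)$ with $i\in V_s$ and $j\in V_{s+1}$. A cut either splits a clique or contains two matchings. In both cases it has at least $2d$ edges.

Let $\kappa$ be the inverse steady-state relation of the agent. By maximal monotonicity, its domain is an interval, and $\kappa$ is single-valued and continuous at all but countably many interior points. Choose two such points $a<b$. The dissipation inequality of one steady state, evaluated at the other, gives
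$$(\kappa(b)-\kappa(a))(b-a)\ge\rho(b-a)^2$$
with $\rho>0$. Hence $\kappa(a)<\kappa(b)$.

Give $V_0$ the target $a$, and give $V_s$ the target $b-\varepsilon s^2$ for $1\le s<N$. The values of $\zeta$ on $B_0,\dots,B_{N-1}$ are
$$a-b+\varepsilon,\quad 3\varepsilon,\ 5\varepsilon,\ \dots,\ (2N-3)\varepsilon,\quad b-a-(N-1)^2\varepsilon.$$
They are strictly increasing for small $\varepsilon>0$.

In any solution of (1), $w$ is the mean of the entries of $v=w\mathbf 1-\mathcal E\mu$. These entries equal $\kappa(a)$ on $V_0$. Elsewhere they tend to $\kappa(b)$ as $\varepsilon\to0$, uniformly over $v\in k^{-1}(y)$. Thus, for small $\varepsilon$, every design has $v_i>w$ for all $i\notin V_0$. Summing over $V_s$ gives
$$m_s-m_{s-1}=\sum_{i\in V_s}(w-v_i)<0\qquad(1\le s<N),$$
so Proposition 3 applies. ∎

When only the number of clusters is limited, we can compare whole subnetworks instead of single matchings.

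**Theorem 4.** *Let $\lambda\ge2$, $r\ge4$ and $\sigma=\lfloor(r-1)/3\rfloor$. There are a $\lambda$-edge-connected network of linear agents and a target with at most $r$ clusters for which $\tau\ge\frac12\sigma^{4/\lambda}$.*

*Proof.* All target values will lie in
$$Y=\{-1,0,\dots,\sigma-1\}\cup\{j\sigma: j\in\mathbb Z,\ |j|\le\sigma\}.$$
This set has at most $3\sigma+1\le r$ elements and contains $0$ and $\pm1$. Every integer $z$ with $|z|\le\sigma^2$ is a difference of two of its elements, namely $j\sigma$ and $j\sigma-z$ with $j=\lceil z/\sigma\rceil$.

Take a $\lambda$-regular, $\lambda$-edge-connected graph $F$ on $N$ vertices. Such graphs exist for all even $N>\lambda$ [14]. Choose $N$ so large that $(\sigma^2+1)^{N-1}\ge\sigma^{2N}$. Let $A$ be an incidence matrix of $F$, and fix a vertex $o$.

For every $\pi\in\{0,\dots,\sigma^2\}^{\mathbb V(F)}$ with $\pi_o=0$, we build sets of agents $V_{\pi,i}$, one for each vertex $i$ of $F$.

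- For each edge $(i,j)$ of $F$, put one new agent in $V_{\pi,i}$ and one in $V_{\pi,j}$, and join them with the same orientation. Give them targets in $Y$ with difference $\pi_i-\pi_j$. These edges form *copy $\pi$* of $F$.
- Add agents with targets in $\{0,\pm1\}$ so that each $V_{\pi,i}$ has at least $\lambda+1$ agents and its targets sum to $(AA^T\pi)_i$.

Make each $V_{\pi,i}$ with $i\ne o$ a clique, and make the union of all the $V_{\pi,o}$ one clique. A cut either splits a clique or induces a cut in some copy of $F$. Hence the graph is $\lambda$-edge-connected.

The targets sum to zero, so (1) forces $w=0$. Let $\mu^\pi$ be the restriction of $\mu$ to copy $\pi$. Summing (1) over $V_{\pi,i}$ gives
$$(A\mu^\pi)_i=-(AA^T\pi)_i\qquad(i\ne o).$$
Take $\pi\ne\pi'$ and put $\delta=A^T(\pi-\pi')\ne0$. Subtract the two sets of equations, multiply by $\pi_i-\pi'_i$, which vanishes at $o$, and sum over $i$. This gives
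$$\delta^T(\mu^\pi-\mu^{\pi'})=-\|\delta\|^2<0.$$
The entry $\delta_e$ is the difference between the values of $\zeta$ on the two copies of $e$. By (2), the two copies of $F$ are therefore colored differently. As $F$ has $\lambda N/2$ edges,
$$(2\tau)^{\lambda N/2}\ge(\sigma^2+1)^{N-1}\ge\sigma^{2N}.\qquad∎$$

### C. Synthesis Using Spanning Trees

The vector that records the rank of each $\zeta_e$ sorts every coloring, but it is usually not a circulation. We turn it into one by adding a correction with few distinct values, and we use those values as colors.

The correction is found one digit at a time. Building modular flows from spanning trees, after doubling the edges if necessary, goes back to Jaeger [15]. The following lifting step is Tutte's [16].

**Proposition 4.** *Let $h$ and $a$ be edge vectors of a graph, with entries in $\{0,\dots,Q-1\}$ and with $\mathcal E(h+a)\equiv0\pmod Q$. Then $h+a-Qb$ is a circulation for some edge vector $b$ with entries in $\{0,1,2\}$.*

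*Proof.* Let $f$ be $h+a$ reduced modulo $Q$. The polytope $\{z\in[0,1]^{\mathbb E}:\mathcal Ez=\mathcal Ef/Q\}$ contains $f/Q$. The vector $\mathcal Ef/Q$ is integral and $\mathcal E$ is totally unimodular, so the polytope contains an integral point $z$. Then $f-Qz$ is the required circulation. ∎

Let $D\subset\mathbb Z$ be finite. Call a connected spanning subgraph $F$ *$(q,D)$-complete* if every zero-sum integer vector on $\mathbb V$ is congruent modulo $q$ to $\mathcal Ex$ for some $x\in D^{\mathbb E(F)}$. Spanning trees are $(q,\{0,\dots,q-1\})$-complete.

**Proposition 5.** *Let $F_0,\dots,F_{L-1}$ be $(q,D)$-complete, and suppose that $\zeta$ takes at most $q^L$ values on their union $\mathcal H$. If they are edge-disjoint, then $\tau\le3L|D|+1$. If each edge lies in at most two of them, then $\tau\le3(L|D|)^2+1$.*

*Proof.* Put $Q=q^L$. Let $h_e\in\{0,\dots,Q-1\}$ be the rank of $\zeta_e$ among the distinct values of $\zeta$ on $\mathcal H$. We construct integer vectors $a^{(l)}$ with $\mathcal E(h+a^{(l)})\equiv0\pmod{q^l}$, starting from $a^{(0)}=0$.

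Given $a^{(l)}$, write $\mathcal E(h+a^{(l)})=q^lg$, where $g$ is integral and zero-sum. Choose $x\in D^{\mathbb E(F_l)}$ with $\mathcal Ex\equiv-g\pmod q$, and put $a^{(l+1)}=a^{(l)}+q^lx$.

Let $a$ be $a^{(L)}$ reduced modulo $Q$. On $\mathcal H$ it takes at most $X=L|D|$ values in the first case, and at most $X+\binom X2\le X^2$ values in the second. Proposition 4 gives a circulation $c=h+a-Qb$ on $\mathcal H$. Color each edge $e$ by $(a_e,b_e)$. The vector $c-h$ is constant on each color class, so $c$ sorts the coloring. Now apply Proposition 2. ∎

**Corollary 1.** *Let $\mathcal G$ have at most $n$ vertices, and consider any agents and any target.*

1. *If $\mathcal G$ is $2d$-edge-connected, then $\tau\le3d\lceil(dn)^{1/d}\rceil+1$.*
2. *If $\mathcal G$ is $2d$-edge-connected, $q\ge3$ is odd, $L(3q-3)\le d$ and $q^L\ge n^2$, then $\tau\le6L+1$.*
3. *If $\mathcal G$ is $\lambda$-edge-connected and the target has at most $r$ clusters, then $\tau\le3\lambda^2\lceil r^{2/\lambda}\rceil^2+1$.*

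*Proof.* We apply Proposition 5 in each case.

For part 1, take $d$ edge-disjoint spanning trees. Their union has fewer than $dn$ edges, so $q=\lceil(dn)^{1/d}\rceil$ suffices.

For part 2, form $L$ disjoint groups of $3q-3$ of these trees. The union of each group is $(3q-3)$-edge-connected, and hence $(q,\{\pm1\})$-complete by Theorem 2(4).

For part 3, double every edge and apply Theorem 2(1). This gives $\lambda$ spanning trees of $\mathcal G$ that use each edge at most twice. Since $\zeta$ takes at most $r^2$ values, $q=\lceil r^{2/\lambda}\rceil$ suffices. ∎

### D. Odd Edge Connectivity

A $(2d+1)$-edge-connected graph may have only $(d+\frac12)n$ edges, too few for $d+1$ disjoint spanning trees. We show that it nevertheless achieves the exponent $1/(d+1)$. The idea is to correct only $d$ of the $d+1$ digits of the rank. The spare edges are used to randomize the colors, so that edges differing only in the last digit rarely share a color.

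Throughout this subsection, $d\ge1$, $\lambda=2d+1$, and $\mathcal G$ is $\lambda$-edge-connected with $n$ vertices.

**Proposition 6.** *There is a partition $\mathbb E=R_1\cup\dots\cup R_\lambda$ such that each $\mathbb E\setminus R_j$ contains $d$ edge-disjoint spanning trees.*

*Proof.* The matroid of Theorem 2(2) has rank $d(n-1)$ by Theorem 2(1). Its dual therefore has rank function
$$\operatorname{rk}^*(X)=|X|+\operatorname{rk}(\mathbb E\setminus X)-d(n-1)=\min_{Y\subseteq\mathbb E\setminus X}\big(|\mathbb E\setminus Y|-d(p(Y)-1)\big).$$
If $p(Y)\ge2$, then at least $\lambda$ edges leave each component of $(\mathbb V,Y)$, so $|\mathbb E\setminus Y|\ge\lambda p(Y)/2$. Hence
$$d(p(Y)-1)\le\tfrac{2d}{\lambda}|\mathbb E\setminus Y|,$$
which also holds when $p(Y)=1$. Since $X\subseteq\mathbb E\setminus Y$, we get $\operatorname{rk}^*(X)\ge|X|/\lambda$.

By Theorem 2(3), $\mathbb E$ splits into $\lambda$ sets that are independent in the dual. The complement of each contains a basis of the original matroid, that is, $d$ edge-disjoint spanning trees. ∎

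Fix these trees, let $\mathcal H$ be the union of all $\lambda d$ of them, and replace each $R_j$ by $R_j\cap\mathbb E(\mathcal H)$. The next step borrows the product-of-determinants argument from multicast network coding [17], [18].

**Proposition 7.** *Let $q\ge\lambda d$ be prime. There are vectors $\theta_e\in\mathbb F_q^d$, for $e\in\mathbb E(\mathcal H)$, that take at most $\lambda d$ distinct values and have the following property. For every $j$, and all $g_i\in\mathbb F_q^d$ with $\sum_ig_i=0$, the system*
$$\sum_{e\in\mathbb E(\mathcal H)}\mathcal E_{ie}\,x_e\theta_e=g_i\qquad(i\in\mathbb V) \tag{4}$$
*has a solution $x$ over $\mathbb F_q$ with arbitrarily prescribed values on $R_j$.*

*Proof.* Moving the prescribed terms to the right side preserves $\sum_i g_i=0$. It thus suffices to solve (4) using only the $d$ trees chosen for $j$. The equations of one vertex follow from the others. Deleting them leaves a square system of size $d(n-1)$.

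Its determinant $\Delta_j$ is linear in each $\theta_e$ that occurs in it. It is nonzero when $\theta_e$ is the $l$-th unit vector on the $l$-th tree, since the system then splits into $d$ invertible tree systems.

Now put $\theta_e=(1,z_e,\dots,z_e^{d-1})$. Vectors of this form span $\mathbb F_q^d$. By multilinearity, $\Delta_j$ is therefore a nonzero polynomial in the variables $z_e$, of degree at most $d-1$ in each. The product $\Delta_1\cdots\Delta_\lambda$ is nonzero and has degree less than $\lambda d$ in each variable. Hence it is nonzero at some point with all $z_e\in\{0,\dots,\lambda d-1\}$. ∎

**Theorem 5.** *On a $(2d+1)$-edge-connected graph with $n$ vertices, where $d\ge1$, any agents and any target satisfy*
$$\tau=O_d\Big(n^{1/(d+1)}\frac{\log n}{\log\log n}\Big).$$

*Proof.* By Bertrand's postulate, there is a prime $q=O_d(n^{1/(d+1)})$ with $q\ge\lambda d$ and $q^{d+1}\ge\lambda dn$. List the edges of $\mathcal H$ by nondecreasing $\zeta_e$. Cut the list into consecutive blocks of $q$ edges, the last possibly shorter. There are at most $q^d$ blocks. Number them from zero, and write the block number of $e$ in base $q$ as
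$$B(e)=\sum_{l=0}^{d-1}q^lh_e^{(l)}.$$
Let $h_e\in\mathbb F_q^d$ be the vector of these digits.

Choose $x$ uniformly among the solutions of (4) with $g_i=-\sum_e\mathcal E_{ie}h_e$. By Proposition 7, restriction to $R_j$ is an affine surjection from the solution set onto $\mathbb F_q^{R_j}$. For each fixed $j$, the variables $x_e$ with $e\in R_j$ are thus independent and uniform.

Define a *cell* to be the set of edges in a given $R_j$, in a given block, with a given value of $x_e$. There are at most $\lambda q^{d+1}$ cells. Each contains at least $J$ edges with probability at most $\binom qJq^{-J}\le1/J!$. Let $J$ be the least integer with $J!>\lambda q^{d+1}$, so that $J=O_d(\log n/\log\log n)$. By the union bound, we can fix $x$ so that every cell has fewer than $J$ edges. Number the edges within each cell.

Let $a_e^{(l)}\in\{0,\dots,q-1\}$ represent coordinate $l$ of $x_e\theta_e$, for $0\le l<d$. By (4), $\mathcal E(h^{(l)}+a^{(l)})\equiv0\pmod q$. Proposition 4 gives circulations $c^{(l)}=h^{(l)}+a^{(l)}-qb^{(l)}$ on $\mathcal H$. The circulation $c=\sum_lq^lc^{(l)}$ then satisfies
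$$c_e=B(e)+\sum_{l=0}^{d-1}q^l\big(a_e^{(l)}-qb_e^{(l)}\big). \tag{5}$$

Color each edge $e$ by five items: the index $j$ with $e\in R_j$, the vector $\theta_e$, the value $x_e$, the tuple $(b_e^{(l)})_l$, and the number of $e$ within its cell. This uses at most $\lambda\cdot\lambda d\cdot q\cdot3^d\cdot J$ colors.

Two distinct edges of the same color lie in different blocks, since otherwise they would have the same number in the same cell. They also have the same value of the sum in (5). For such edges, $\zeta_e<\zeta_f$ implies $B(e)<B(f)$, and hence $c_e<c_f$. So $c$ sorts the coloring, and Proposition 2 finishes the proof. ∎

### E. The Worst-Case Number of Types

**Definition 3.** Let $T_\lambda(n)$ be the largest type number over all $\lambda$-edge-connected graphs with at most $n$ vertices, all output-strictly MEIP agents and all targets. Let $S_\lambda(r)$ be the corresponding supremum when the number of vertices is unrestricted and the target has at most $r$ clusters.

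**Theorem 6.** *Fix $\lambda\ge1$, and let $n$ and $r$ tend to infinity.*

1. *If $\lambda=1$ or $\lambda$ is even, then $T_\lambda(n)=\Theta_\lambda(n^{1/\lceil\lambda/2\rceil})$.*
2. *If $\lambda\ge3$ is odd, then*
$$\Omega_\lambda\big(n^{1/\lceil\lambda/2\rceil}\big)\le T_\lambda(n)\le O_\lambda\Big(n^{1/\lceil\lambda/2\rceil}\frac{\log n}{\log\log n}\Big).$$
3. *If $\lambda\ge2$, then $S_\lambda(r)=\Theta_\lambda(r^{4/\lambda})$.*

*The lower bounds hold for identical linear agents.*

*Proof.* Theorem 3 with $d=\lceil\lambda/2\rceil$ gives $(2\tau)^d\ge\lfloor n/(2d+1)\rfloor$. This proves the lower bounds in parts 1 and 2. The upper bounds follow from $\tau\le n$ for $\lambda=1$, from Corollary 1(1) for even $\lambda$, and from Theorem 5 for odd $\lambda\ge3$. Part 3 follows from Theorem 4 and Corollary 1(3). ∎

For even connectivity, the count (3) remains sharp when the connectivity grows with the network.

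**Theorem 7.** *For all $d\ge1$ and $n\ge2d+1$, we have $T_{2d}(n)=\Theta(\varphi(n,d))$ with absolute constants, where*
$$\varphi(n,d)=\begin{cases}d\,n^{1/d},& d\le\ln n,\\[4pt] \dfrac{\ln n}{1+\ln(d/\ln n)},& d>\ln n.\end{cases}$$
*The lower bound holds for identical linear agents.*

*Proof.* Write $\ell=\ln n>1$ and $x=d/\ell$.

*Upper bound.* If $x\le36$, Corollary 1(1) gives $\tau=O(dn^{1/d})$, because $d^{1/d}\le2$. This is $O(\varphi)$, since both quantities are $\Theta(\ell)$ when $1<x\le36$.

If $x>36$, choose an odd $q\in[\sqrt x,\sqrt x+2)$ and put $L=\lceil4\ell/\ln x\rceil$. Then $q^L\ge n^2$. As $x\le n$, we have $L\le5\ell/\ln x$, and so
$$L(3q-3)\le\frac{15\ell(\sqrt x+1)}{\ln x}\le\frac{3x\ell}{\ln x}\le d.$$
Corollary 1(2) now gives $\tau\le6L+1=O(\varphi)$.

*Lower bound.* We always have $T_{2d}(n)\ge1$, and $\varphi=O(1)$ if $n$ is bounded or $d\ge n^{1/3}$. We may thus assume that $n$ is large and $d<n^{1/3}$. Theorem 3 then gives (3) with $N\ge\max\{n/(6d),\sqrt n\}$. We use the estimate $\binom ab\le(\mathrm ea/b)^b$ in two ways.

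Suppose that $x\le1/4$. Since $6d\le6^d$, (3) implies
$$\mathrm e(2\tau+d)/d\ge n^{1/d}/6.$$
Here $n^{1/d}\ge\mathrm e^4>12\mathrm e$, so $\tau\ge dn^{1/d}/(24\mathrm e)$.

Suppose that $x>1/4$, and put $s=2\tau/\ell$. From $\binom{2\tau+d}{2\tau}\ge\sqrt n$ we obtain
$$s\big(1+\ln(1+x/s)\big)\ge\tfrac12.$$
If $s<1/10$, then $s\ln(1/s)<1/4$ and $1+x/s\le(1+x)/s$, so $s(1+\ln(1+x))\ge1/4$. Whether or not $s<1/10$, it follows that
$$\tau\ge\frac{\ell}{20(1+\ln(1+x))}.$$
This is $\Omega(\varphi)$. Indeed, $\varphi\le\mathrm e^4\ell$ for $1/4<x\le1$, and $1+\ln(1+x)\le2(1+\ln x)$ for $x>1$. ∎

In particular, connectivity of order $\log n$ requires order $\log n$ types in the worst case. As $n\to\infty$, the quantity $T_{2d}(n)$ stays bounded exactly when $d\ge n^{\varepsilon}$ eventually holds for some fixed $\varepsilon>0$.

## IV. Case Studies

Both examples use linear agents and zero-sum targets, so that $w=0$.

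### A. A Symmetric Target on a Cycle

Consider the cycle on five vertices, with edges $(s,s+1)$ modulo $5$, and the target $y=(-20,4,6,6,4)$. Its three clusters are the orbits of a reflection. Equation (1) gives
$$\zeta=(-24,-2,0,2,24),\qquad\mu=(10,6,0,-6,-10)+K\mathbf 1$$
for some $K\in\mathbb R$. Proposition 3 with $d=1$ yields $2\tau\ge5$.

Conversely, take $K=0$ and reverse the first two edges. The controllers $\mu=\zeta$, $\mu=\zeta-8$ and $\mu=\zeta-34$ then solve (1). Hence $\tau=3$. Identical agents and a symmetric target therefore do not guarantee a homogeneous design on a given graph.

### B. Adding a Second Hub

Take nine agents with targets $j=-4,\dots,4$, each joined to a hub with target $0$. Orient the edges so that $\zeta=j$. Then (1) forces $\mu=-j$, and Proposition 3 gives $2\tau\ge9$. After reversing the edges with $j<0$, the five controllers $\mu=\zeta-2|j|$ solve (1). Hence $\tau=5$.

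Now add a second hub with target $0$, joined to the same nine agents. Proposition 3 with $d=2$ gives $\tau\ge2$. We use only the controllers $\mu=\zeta-3$ and $\mu=\zeta-6$. By choosing orientations, we can realize $\mu=\zeta-3a$ in the reference orientation for any $a\in\{\pm1,\pm2\}$.

Let $a_j$ and $a_j'$ be the choices on the two edges of agent $j$. Equation (1) becomes $a_j+a_j'=j$ and $\sum_j a_j=\sum_j a_j'=0$. One solution is:

| $j$ | $-4$ | $-3$ | $-2$ | $-1$ | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|---|---|---|
| $a_j$ | $-2$ | $-2$ | $-1$ | $-2$ | $1$ | $2$ | $1$ | $1$ | $2$ |
| $a_j'$ | $-2$ | $-1$ | $-1$ | $1$ | $-1$ | $-1$ | $1$ | $2$ | $2$ |

The second hub thus lowers the type number from five to two. In all three designs, the output error $\xi$ obeys $\dot\xi=-(I+\mathcal E\mathcal E^T)\xi$, so convergence is global and exponential.

## V. Conclusion

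We measured the heterogeneity that cluster synthesis requires on a prescribed graph by counting weak equivalence classes of controllers. For output-strictly MEIP agents and MEIP controllers, and fixed edge connectivity $\lambda\ge2$, the worst-case exponent is $1/\lceil\lambda/2\rceil$ in the number of agents and $4/\lambda$ in the number of clusters. For even $\lambda$, the bounds in the number of agents match up to absolute constants over the whole range of connectivities.

We have not determined whether the factor $\log n/\log\log n$ for odd $\lambda$ can be removed. Our upper bounds also use integral action when relative outputs coincide, and we leave open the corresponding question for controllers with single-valued steady-state relations.
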